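# Stable Explanations for Linear Temporal Logic over Finite Traces

Claude

*Autonomous unpublished manuscript*

## Abstract

A trace that violates an $\mathsf{LTL}_f$ formula may have exponentially many abductive (AXp) and contrastive (CXp) explanations, so a tool that reports one has to choose. We call the choice *stable* if the explanations of two traces of equal length differ in at most a constant times as many instants as the traces do. We prove that it is decidable, for both kinds of explanation, whether a formula has a stable *finite-state* explainer. Neither the constant nor the number of states is fixed in advance, and we construct the explainer whenever it exists. The result holds for every length-preserving regular relation, and so solves the synthesis problem for functional letter-to-letter transducers that are Lipschitz for Hamming distance. The restriction to finite-state explainers is necessary. Without it, the problem is undecidable for CXps, and also for AXps when an invariant restricts the traces to be explained.

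## Introduction

Specifications in Linear Temporal Logic over Finite Traces ($\mathsf{LTL}_f$) (De Giacomo and Vardi 2013) are routinely checked against recorded executions. Fionda, Ielo, and Ricca (2026) define two ways of explaining a violation. An AXp is a minimal set of observations that forces the violation when locked. A CXp is a minimal set that permits satisfaction when unlocked. Their experiments often find hundreds of explanations for a single trace, and complete enumeration times out on most instances. In practice, one explanation has to be selected.

The selection matters, because logs contain noise and many nearly identical cases. Consider a pump that must not run at two consecutive instants: $\varphi=\mathsf G\,\neg(\mathit{run}\wedge\mathsf X\,\mathit{run})$. The standard deletion-based procedure switches the pump off at every second instant of each stretch of activity. Figure 1 shows that changing one observation can then replace the whole explanation. A better rule switches the pump off at each *odd* instant where it runs next to another running instant. This also gives a CXp, and one changed observation affects at most three instants.

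| Trace | Instants with $\mathit{run}$ | Deletion-based CXp | Odd-instant CXp |
|---|---|---|---|
| $\pi_1$ | 0, 1, 2, 3, 4, 5, 6 | 1, 3, 5 | 1, 3, 5 |
| $\pi_2$ | 1, 2, 3, 4, 5, 6 | 2, 4, 6 | 1, 3, 5 |

*Figure 1: Two ways of selecting a CXp, on traces that differ at one instant.*

Here the instability comes from the algorithm. For other formulas no selection avoids it. We therefore ask: *which specifications can be explained stably, and can a stable explainer be derived from the formula?* The question ranges over all trace lengths and all explainers, and it constrains pairs of traces. It cannot be settled by examining the explanations of one trace.

We make three contributions. *(i)* We decide whether a formula has a stable finite-state explainer, for AXps and for CXps, and synthesize one if so. If not, every finite-state explainer has linear sensitivity on infinitely many lengths (Corollary 1). *(ii)* We obtain this from a normal form that applies to every length-preserving regular relation (Theorem 1). The decision procedure extends to insertions and deletions of instants (Proposition 4). *(iii)* For unrestricted explainers, we show that it is undecidable whether constant sensitivity is achievable or linear sensitivity is unavoidable. This holds for CXps over all traces, and for AXps over the traces that satisfy an invariant (Theorem 2).

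## Related Work

**Formal Explanations.** We use the definitions of Fionda, Ielo, and Ricca (2026). Related notions exist for automata (Cuartas Granada, Ignatiev, and Stuckey 2026) and reactive systems (Frenkel and Rutman Moshe 2026). These works explain one given execution.

**Robust Explanations.** Lipschitz continuity is a standard requirement on explainers (Alvarez-Melis and Jaakkola 2018). Fokkema, de Heide, and van Erven (2023) show that continuity can be incompatible with recourse, and Leofante and Potyka (2024) respond by reporting several counterfactuals. Those results concern a fixed set of features. Here the number of features grows with the trace, and we decide the question for each specification.

**Robust Transducers.** Every regular relation contains a finite-state function with the same domain (Eilenberg 1974), but that function need not be Lipschitz. The closest work to ours is by Henzinger, Otop, and Samanta (2014), who decide whether a *given* functional transducer is Lipschitz. We decide whether a specification admits *any* such letter-to-letter transducer, which to our knowledge was not known to be decidable. Robust reactive synthesis (Bloem et al. 2009) bounds specification errors along one run, rather than the distance between two runs. Approximate uniformization (Filiot et al. 2025) asks for closeness to a sequential function.

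**Proof Techniques.** Our normal form combines factorization forests (Simon 1990) with locally consistent parsing (Mehlhorn, Sundar, and Uhrig 1997; Jeż 2016). Reading a local rule off pumped inputs is an idea from distributed computing (Chang and Pettie 2019; Balliu et al. 2019). Salo and Törmä (2015) decide the existence of sliding-window selections for sofic shifts, whereas stable selections may depend on arbitrarily distant positions. Our undecidability proof adapts the use of loop contractibility for wait-free tasks (Herlihy and Rajsbaum 1997; Gafni and Koutsoupias 1999).

## Regular Relations and Finite Semigroups

For words of equal length, $\delta(w,w')$ is the number of positions where they differ. We identify a pair of words of equal length with a word of pairs. A *regular relation* is a regular language $R\subseteq(\Sigma\times\Gamma)^*$. Its *domain* $D$ is its projection to $\Sigma^*$.

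**Definition 1 (Selector).** A *selector* for $R$ is a map $f:D\to\Gamma^*$ with $(w,f(w))\in R$ for all $w\in D$. It is *finite-state* if its graph is a regular relation. Its *sensitivity* is
$$\sigma_f(n)=\max\left\{\frac{\delta(f(w),f(w'))}{\delta(w,w')}: w,w'\in D\cap\Sigma^n,\ w\ne w'\right\},$$
where $\max\emptyset=0$. It is *stable* if $\sigma_f$ is bounded.

Finite-state selectors are those computed by functional, possibly nondeterministic, letter-to-letter transducers. They can be evaluated in linear time, with one forward and one backward pass.

Let $T$ be a finite semigroup, and let $T^1$ be $T$ with an identity adjoined. Write $s\le_{\mathcal J}t$ if $s\in T^1tT^1$. The equivalence classes of this preorder are the $\mathcal J$-*classes*. We use three standard facts (Pin 1986).

- **(S1)** Every element has an idempotent power.
- **(S2)** If $s$ and $st$ lie in the same $\mathcal J$-class, then $s\in stT^1$.
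- **(S3)** If $s,t,st$ lie in one $\mathcal J$-class $J$, then some idempotent $e\in J$ satisfies $se=s$ and $et=t$.

The subsets of a finite monoid form a monoid under elementwise product. Let $g$ be a morphism from $\Sigma^*$ to a finite monoid. Applying (S1) to $g(\Sigma)$ gives $d\ge1$ with $g(\Sigma^{jd})=g(\Sigma^d)$ for all $j\geq1$. We call such a $d$ a *period* of $g$. Multiples of a period are periods.

## Stable AXp and CXp for $\mathsf{LTL}_f$

A trace over a finite set $\mathcal A$ of propositions is a nonempty word over $2^{\mathcal A}$. Formulas have their usual finite-trace semantics, and an automaton for their models can be built in elementary time (De Giacomo and Vardi 2013).

A *feature* is a time-indexed proposition $a_i$. Let $\pi\not\models\varphi$, and let $E$ be a set of features.

- $E$ is a *weak AXp* if no model of $\varphi$ of length $|\pi|$ agrees with $\pi$ on $E$.
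- $E$ is a *weak CXp* if some model of $\varphi$ of length $|\pi|$ agrees with $\pi$ outside $E$.

AXps and CXps are the subset-minimal weak ones. Equivalently, a CXp is a minimal set of features whose flipping yields a model (Fionda, Ielo, and Ricca 2026). We write $E$ as the word of length $|\pi|$ whose $i$-th letter is $\{a:a_i\in E\}$. To explain satisfaction, one uses $\neg\varphi$.

**Definition 2 (Explainer).** Let $\varphi,\psi$ be formulas. An *AXp-explainer for $\varphi$ with scope $\psi$* is a selector for
$$\{(\pi,E):\pi\models\psi\wedge\neg\varphi\text{ and }E\text{ is an AXp for }(\pi,\varphi)\}.$$
CXp-explainers are defined in the same way.

The scope only says which traces have to be explained, and $\psi=\top$ imposes no restriction. Counting changed literals instead of changed instants gives the same notion of stability.

**Proposition 1.** *The relations of Definition 2 are regular, and automata for them can be built in elementary time.*

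*Proof.* Agreement of two traces on $E$, or outside $E$, is checked letter by letter. Proper inclusion between sets of features is also regular. Each definition combines these conditions with the automata for $\varphi$ and $\psi$ through a fixed number of Boolean operations and projections. ∎

The left-to-right deletion-based procedure returns the lexicographically least weak explanation, so it is finite-state by the same argument.

**Example 1.** For $\mathsf G\neg a$, the AXps are the singletons $\{a_i\}$ with $a\in\pi(i)$. Choosing the first one is stable and finite-state, although no bounded window determines it.

For $\mathsf Fa\wedge\mathsf Fb$, the only AXp of $\{a\}\emptyset^{n-1}$ consists of all $b_i$, and the only AXp of $\{b\}\emptyset^{n-1}$ consists of all $a_i$. Hence every AXp-explainer with scope $\top$ has sensitivity $n$.

## Computing Stable Selectors

We describe a finite family of stable finite-state functions. The next section shows that this family suffices.

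**Notation.** Fix a regular relation $R=h^{-1}(P)$ with domain $D$, where $h:(\Sigma\times\Gamma)^*\to M$ is a morphism to a finite monoid and $P\subseteq M$. Let
$$H(w)=\{h(w,y):y\in\Gamma^{|w|}\}.$$
Then $H$ is a morphism, and $w\in D$ if and only if $H(w)\cap P\neq\emptyset$. Fix a period $d$ of $H$. For $0\le r<d$, let $D_r$ consist of the words of $D$ whose length is at least $d$ and congruent to $r$ modulo $d$.

A *type* is a pair $s=(H_s,X_s)$ of nonempty subsets of $M$. Types form a monoid $S$ under componentwise product. Intuitively, $H_s$ lists the values of all outputs on a factor, and $X_s$ lists those that remain available after some commitments. For $m\in X_s$, put $\langle s,m\rangle=(H_s,\{m\})$. Let $\omega=(|S|+1)!$, so that $\omega\geq2$ and every $s^\omega$ is idempotent.

**Definition 3 (Step, Plan).** A *step* consists of a relation $\rho\subseteq S\times S$ and a table $c:S^3\to M$ with $c(s,t,s')\in X_t$. A *chain* is a sequence $s_1,\dots,s_k$ of types whose consecutive pairs lie in $\rho$. Entry $i$ is *frozen* if $\omega<i\le k-\omega$, and *free* otherwise. The *merge* of the chain is the product $\hat s_1\cdots\hat s_k$, where
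$$\hat s_i=\begin{cases}\langle s_i,c(s_{i-1},s_i,s_{i+1})\rangle&\text{if entry $i$ is frozen,}\\ s_i&\text{if it is free.}\end{cases}$$
The step acts on a sequence of types by cutting it into maximal chains and replacing each chain by its merge. A *plan* is a finite sequence of steps.

A plan of length $L$ processes a word $w$ with $|w|\ge d$ in two passes.

**Upward pass.** Write $w=a_1\cdots a_nv$ with $|a_i|=d$ and $|v|<d$. The blocks $a_i$ are the *leaves*, or nodes of level $0$. They have the *initial types* $(H(a_i),H(a_i))$. Apply the steps in order. Each maximal chain at level $\ell$, including a singleton, forms the children of one node of level $\ell+1$, whose type is the merge. The plan *succeeds* on $w$ if level $L$ has a single node, the root, and its type $t$ satisfies
$$X_tH(v)\cap P\ne\emptyset.$$

**Downward pass.** If the plan succeeds, we give each node of type $s$ a *target* in $X_s$. In every choice below, take the first option in a fixed order.

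1. Choose a target $m$ for the root and an output $y$ for $v$ with $m\,h(v,y)\in P$.
2. Given the target of a node, give its frozen children their table values. Choose targets for its free children so that the targets of all its children multiply to its own. The definition of the merge makes this possible.
3. At a leaf $a$ with target $m$, output a word $y$ with $h(a,y)=m$.

The resulting output is related to $w$ by $R$.

**Proposition 2.** *On the words where it succeeds, a plan computes a stable finite-state function. An automaton for its graph can be built in elementary time.*

*Proof.* [Finite-state.] Annotate each leaf, for each level, with whether a node starts there and with the type and target of that node. One automaton per level checks the annotation. It stores the types and targets of the current node, of its first $\omega$ children and of its latest $\omega+2$ children, together with the product of the frozen children in between. Take the product of these automata and of automata checking the leaves and the root. Projecting away the annotation gives the graph.

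[Stability.] Suppose the plan succeeds on distinct words $w,w'$ of equal length, and let $\delta=\delta(w,w')$. Call a leaf of $w$ *common* if $w'$ has the same block in the same place. Call a higher node *common* if all its children are common, and so are the nodes immediately before and after those children, where they exist. By induction, a common node also occurs for $w'$, in the same place and with the same type and children.

A node that is not common prevents at most three nodes of the next level from being common. So at most $3^\ell\delta$ nodes of level $\ell$ are not common.

Call a node of $w$ *changed* if it is not common, or if its targets for $w$ and $w'$ differ. Let $n_\ell$ count the changed nodes of level $\ell$. Consider a node of level $\ell<L$ such that all nodes within $\omega$ places of it on that level, itself included, are common. If it is frozen for $w$, then it is frozen for $w'$ with the same table value. If its parent is unchanged, then it is unchanged as well. So it can be changed only as one of the at most $2\omega$ free children of a changed node. Hence
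$$n_\ell\le(2\omega+1)3^\ell\delta+2\omega\,n_{\ell+1},\qquad n_L\le1\le\delta.$$
This gives $n_0\le2(6\omega)^L\delta$. The outputs differ only on changed leaves and on the tail $v$, hence in at most $3d(6\omega)^L\delta$ positions. ∎

## Equivalence of Plans and Finite-State Selectors

A stable selector may have arbitrarily many states. We show that it can always be replaced by plans whose length depends on $R$ alone. The idea is to let the selector run on artificial words, on which stability forces it to ignore the context, and to copy its choices into the tables.

Until the end of the proof of Proposition 3, fix $r<d$ and a finite-state selector $f$ with $\sigma_f(n)=o(n)$.

### Representing Types by Words

For $\alpha u\beta\in D$, let $f[\alpha|u|\beta]$ be the part of $f(\alpha u\beta)$ at the positions of $u$. Let $h_f$ be a morphism to a finite monoid that recognizes the graph of $f$, and define the morphism
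$$g(w)=\big(H(w),\ \{h_f(w,y):y\in\Gamma^{|w|}\}\big).$$
If $\alpha u\beta\in D$, $g(\alpha')=g(\alpha)$ and $g(\beta')=g(\beta)$, then
$$\alpha'u\beta'\in D\quad\text{and}\quad f[\alpha'|u|\beta']=f[\alpha|u|\beta].\tag{1}$$
Indeed, we can keep the output on $u$ and choose outputs on $\alpha',\beta'$ with the same $h_f$-values as those on $\alpha,\beta$. The resulting pair lies in the graph of $f$.

Let $p$ be a period of $g$ that is a multiple of $d$, and let $W=(\Sigma^p)^+$. A *context* is a pair of words $(\alpha,\beta)$ with $|\alpha|\equiv0$ and $|\beta|\equiv r$ modulo $p$.

**Definition 4 (Representative).** A word $u\in W$ *represents* a type $s$ if $H(u)=H_s$, and $h(u,f[\alpha|u|\beta])\in X_s$ for every context with $\alpha u\beta\in D$. Let $T$ be the set of types that have a representative.

If $u$ represents $s$ and $u'$ represents $s'$, then $uu'$ represents $ss'$. So $T$ is a semigroup. It contains the initial types, because $H(\Sigma^d)=H(\Sigma^p)$ and every $u\in W$ represents $(H(u),H(u))$.

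The next lemma is the only place where we use the bound on $\sigma_f$.

**Lemma 1.** *Let $z\in W$ with $g(z)$ idempotent. Then $f[\alpha z|z|z\beta]$ is the same for all contexts with $\alpha zzz\beta\in D$.*

*Proof.* Let two such contexts $(\alpha_i,\beta_i)$, $i=1,2$, give outputs $y_i$. Since $p$ is a period, there are $\alpha_i'\in\Sigma^p$ and $\beta'_i\in\Sigma^{p+r}$ with $g(\alpha_i')=g(\alpha_iz)$ and $g(\beta_i')=g(z\beta_i)$.

By (1), for each $k\geq1$ the word $\alpha_i'z^k\beta_i'$ lies in $D$, and each of its $k$ copies of $z$ receives output $y_i$. The two words have length $k|z|+2p+r$ and differ in at most $2p+r$ positions. If $y_1\neq y_2$, the sensitivity at that length is at least $k/(2p+r)$, contradicting $\sigma_f(n)=o(n)$. ∎

When such a context exists, we call this common output the *generic output* of $z$.

### Admissible Steps

Call a step *admissible* if the merge of every chain $s_1,\dots,s_k$ of elements of $T$, with $k\ge2$, belongs to
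$$s_1s_2T^1\cap T^1s_k.\tag{2}$$
In particular, the merge belongs to $T$. A chain with no frozen entry satisfies (2) automatically. We need two kinds of step with long chains.

**Lemma 2.** *For every $\rho\subseteq\{(s,s):s\in T\}$, some table makes the step admissible.*

*Proof.* Let $u$ represent $s$. Choose a positive multiple $N$ of $\omega$ such that $z=u^N$ has idempotent $g$-value. Then $z$ represents $s^\omega$.

Let $j\geq1$ and $\alpha zu^jz\beta\in D$, where $(\alpha,\beta)$ is a context. Consider the $i$-th of the $j$ middle copies of $u$, and put $\alpha'=\alpha u^{i-1}$ and $\beta'=u^{j-i+1}\beta$. The word to the left of this copy is $\alpha'z$. The word to its right is $u^{j-i}z\beta$, which has the same $g$-value as $u^{N-1}z\beta'$. By (1), the copy receives the prefix $y$ of length $|u|$ of the generic output of $z$. This prefix is independent of $i$, $j$ and the context.

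Set $c(s,s,s)=h(u,y)$, which lies in $X_s$ because $u$ represents $s$. If no such $j$ and context exist, take any element of $X_s$. In either case, $zu^jz$ represents
$$t=s^\omega\langle s,c(s,s,s)\rangle^js^\omega,$$
which is the merge of $j+2\omega$ copies of $s$. Thus $t\in T$. Since $t=s^\omega ts^\omega$, condition (2) follows. ∎

**Lemma 3.** *Let $J$ be a $\mathcal J$-class of $T$, and let $\rho_J=\{(s,t):s,t,st\in J\}$. Some table makes the step with relation $\rho_J$ admissible.*

*Proof.* [Padding words.] Consider the finite semigroup
$$U=\{(s,g(u)):u\text{ represents }s\}.$$
Choose $\xi\in U$ that is $\le_{\mathcal J}$-minimal among the elements with first component in $J$. Let $J'$ be its $\mathcal J$-class. By minimality,
$$\text{every element of }U^1J'U^1\text{ with first component in }J\text{ lies in }J'.\tag{3}$$

Let $e\in J$ be idempotent. Since $U$ projects onto $T$, some element of $U^1\xi U^1$ has first component $e$. So does its idempotent power, which lies in $J'$ by (3). We can therefore fix a representative $z_e$ of $e$ such that $(e,g(z_e))$ is an idempotent of $J'$.

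Also fix a representative $u_t$ of each $t\in J$. For a concatenation $x$ of chosen representatives, write $[x]$ for the product of their pairs in $U$.

[The table.] For each $(s,t)\in\rho_J$, fix an idempotent $e(s,t)$ as in (S3). Given a chain $s,t,s'$, put
$$e=e(s,t),\qquad e'=e(t,s'),\qquad x=x(s,t,s')=z_e\,u_t\,z_{e'}.$$
The word $x$ represents $ete'=t$. We claim that $f[\alpha z_e|x|z_{e'}\beta]$ is the same for all contexts for which it is defined.

By (3), $[x]\in J'$. By (S2), there is a representative or empty word $x'$ with $[xx']=[z_e]$. Put $Z=xz_{e'}x'$. Since $[xz_{e'}]=[x]$, we have $[Z]=[z_e]$, so $g(Z)$ is idempotent. Moreover,
$$[z_e]=[ZZ]\ \le_{\mathcal J}\ [z_{e'}x'Z]\ \le_{\mathcal J}\ [z_{e'}].$$
Both ends lie in $J'$, so the middle element does too. By (S2), there is a representative or empty word $x''$ with $[z_{e'}x'Zx'']=[z_{e'}]$. Now (1) gives
$$f[\alpha z_e\,|\,x\,|\,z_{e'}\beta]=f[\alpha Z\,|\,x\,|\,z_{e'}x'Zx''\beta].$$
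The right-hand side is the prefix of length $|x|$ of $f[\alpha Z|Z|Zx''\beta]$, which is the generic output of $Z$. This proves the claim.

Let $y$ be this common output, and set $c(s,t,s')=h(x,y)\in X_t$. If there is no context for which it is defined, take any element of $X_t$.

[Admissibility.] Take a chain $s_0,\dots,s_{j+1}$ with $j\geq1$. Put $e_i=e(s_i,s_{i+1})$, $x_i=x(s_{i-1},s_i,s_{i+1})$ and $m_i=c(s_{i-1},s_i,s_{i+1})$. In the word
$$z_{e_0}\,x_1\cdots x_j\,z_{e_j},$$
each $x_i$ is preceded by $z_{e_{i-1}}$ and followed by $z_{e_i}$. By the claim, this word represents $e_0\langle s_1,m_1\rangle\cdots\langle s_j,m_j\rangle e_j$. Since $s_0e_0=s_0$ and $e_js_{j+1}=s_{j+1}$,
$$s_0\langle s_1,m_1\rangle\cdots\langle s_j,m_j\rangle s_{j+1}\in s_0Ts_{j+1}.$$
Apply this to the frozen entries of a long chain and the two free entries next to them. As $\omega\ge2$, condition (2) follows. ∎

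### Bounding the Length of the Plan

**Proposition 3.** *Some plan of length at most $4|S|$ succeeds on every word of $D_r$.*

*Proof.* List the $\mathcal J$-classes of $T$ as $J_1,\dots,J_q$, from higher to lower, so that each $I_j=J_j\cup\dots\cup J_q$ is an ideal. Put $I_{q+1}=\emptyset$. The plan has one phase for each class, and all its steps are admissible. We maintain the following invariant: before phase $j$, the sequence has length one or all its types lie in $I_j$. This holds for $j=1$, and a sequence of length one never changes.

Write $J=J_j$ and $I=I_{j+1}$. Phase $j$ begins with the step of Lemma 3. Afterwards,
$$\text{the product of any two adjacent types lies in }I.\tag{4}$$
To see this, let $s$ end one maximal chain and let $t$ begin the next. Both lie in $I_j$, and $(s,t)\notin\rho_J$, so $st\in I$. By (2), the product of the two merges lies in $T^1stT^1\subseteq I$.

By (2), later steps preserve (4), and they merge every chain of length at least two into an element of $I$. The rest of the phase removes the remaining types in $J$.

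1. Use $\rho=\{(s,s):s\in J\}$, with the table of Lemma 2. From now on, adjacent types in $J$ are distinct.
2. For each $s\in J$ in turn, use $\rho=\{s\}\times(T\setminus\{s\})$. This merges every occurrence of $s$ that has a successor. After these steps, only the last entry can lie in $J$.
3. Use $\rho=I\times J$. This merges that entry with its predecessor, if it has one.

The chains in items 2 and 3 have length at most two, so those steps are admissible with any table. The invariant is restored. The phase has $|J|+3\le4|J|$ steps, so the plan has at most $4|S|$.

Let $w=w_0v\in D_r$ with $|v|=r$. Since $I_{q+1}=\emptyset$, the upward pass ends with a single type $t\in T$. Merges multiply first components, so $H_t=H(w_0)$. Let $u$ represent $t$. Then $H(uv)=H(w)$, so $uv\in D$.

Write $f(uv)=y_1y_2$ with $|y_1|=|u|$. The empty word and $v$ form a context, so $h(u,y_1)\in X_t$. Also $h(u,y_1)h(v,y_2)\in P$. Hence the plan succeeds on $w$. ∎

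**Theorem 1.** *For a regular relation $R$, the following are equivalent.*

1. *$R$ has a stable finite-state selector.*
2. *$R$ has a finite-state selector of sensitivity $o(n)$.*
3. *For each $r<d$, some plan of length at most $4|S|$ succeeds on all of $D_r$.*

*These conditions can be decided in elementary time. When they hold, a stable finite-state selector and a bound on its sensitivity can be computed.*

*Proof.* Condition 1 implies condition 2, and Proposition 3 shows that condition 2 implies condition 3. Given condition 3, use the plan for $r$ on $D_r$, and select arbitrarily on the finitely many words shorter than $d$. Sensitivity compares only words of equal length, so Proposition 2 gives condition 1 with an explicit bound.

To decide condition 3, enumerate the plans of length at most $4|S|$, build their automata, and test whether their domains contain $D_r$. The number of plans and the sizes of the automata are elementary in the size of an automaton for $R$. ∎

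Together with Proposition 1, this answers the question for finite-state explainers.

**Corollary 1.** *Given $\varphi$, a scope $\psi$, and a choice of AXps or CXps, one can decide in elementary time whether a stable finite-state explainer exists, and construct one if so. Otherwise, for every finite-state explainer $f$ there is $\varepsilon>0$ such that $\sigma_f(n)\ge\varepsilon n$ for infinitely many $n$.*

### Insertions and Deletions

Logs also contain missing and spurious events, and monitored traces grow over time. An *alignment* of two words is an order-preserving partial matching of their positions that joins equal letters. Its *cost* is the number of unmatched positions. A selector is *edit-stable* if there is $K$ such that, in every alignment of cost $\delta$ between words of $D$, at most $K\delta$ matched pairs receive different output letters.

**Proposition 4.** *It is decidable whether a regular relation has an edit-stable finite-state selector, and one can be constructed if it exists.*

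*Proof.* Repeat the argument with $d=p=1$ and $r=0$. Periods were used twice. The first use was to represent the initial types, and now each letter represents its own. The second was in Lemma 1. There we now align the $k$ middle copies of $z$ in $\alpha_1zz^kz\beta_1$ and $\alpha_2zz^kz\beta_2$, at a cost independent of $k$. So an edit-stable finite-state selector yields a plan as in Proposition 3.

Conversely, every plan with $d=1$ is edit-stable. In the proof of Proposition 2, call a leaf common if it is matched and both its neighbors are matched to the neighbors of its partner. Here the ends of the words count as matched neighbors. At most $3\delta$ leaves are not common. The rest of the count is unchanged, with "the same place" read through the alignment. ∎

## Undecidability for Unrestricted Explainers

An unrestricted explainer can count events and interpolate gradually between distant explanations. We show that whether this is possible can depend on a topological question.

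### Loops and Words

Let $\mathcal X$ be a simplicial complex on $V=\{1,\dots,k\}$. Let $\Delta$ be the simplex of probability vectors on $V$, with the $\ell_1$ norm. The realization $|\mathcal X|\subseteq\Delta$ consists of the vectors whose support is a face. A *loop* is a subcomplex $\Lambda$ that is a simple cycle. It is *contractible* if the inclusion $|\Lambda|\to|\mathcal X|$ is null-homotopic.

Contractibility is recursively enumerable but undecidable, by the unsolvability of the word problem for finitely presented groups (Stillwell 1993). To obtain a simple cycle from a word, attach an annulus to the presentation complex along that word and take its free boundary. After barycentric subdivision, we may assume that in both $\mathcal X$ and $\Lambda$ a set is a face whenever all its subsets of size at most two are.

For a word $x$ of length $n\geq1$, let $\mu(x)\in\Delta$ be its vector of letter frequencies, where letters outside $V$ count as the vertex $1$. For $\nu\in\Delta$, let $\operatorname{sort}_n(\nu)$ be the nondecreasing word in $V^n$ that has $\lfloor n(\nu_1+\dots+\nu_j)\rfloor$ letters at most $j$, for each $j$. It uses only letters in the support of $\nu$. Moreover,
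$$\|\mu(x)-\mu(x')\|\le\frac{2\delta(x,x')}{n},\qquad\|\mu(\operatorname{sort}_n\nu)-\nu\|<\frac kn,$$
$$\delta(\operatorname{sort}_n\nu,\operatorname{sort}_n\nu')\le k\,(n\|\nu-\nu'\|+1).$$
If $x\in V^n$ is nondecreasing, then $\operatorname{sort}_n\mu(x)=x$. Let $\mathcal L_0$ be the set of nondecreasing words whose letters form a face of $\Lambda$.

**Lemma 4.**

*(a) Suppose $\Lambda$ is contractible. Over any finite alphabet containing $V$, there is a length-preserving map $G$ of bounded sensitivity that fixes every word of $\mathcal L_0$. Its values are nondecreasing words whose letters form a face of $\mathcal X$.*

*(b) Suppose $\Lambda$ is not contractible, and fix $b\geq0$. Let $G$ be a length-preserving map on $V^n$ that fixes every word of $\mathcal L_0\cap V^n$. Suppose each $G(x)$ has at most $b$ letters outside $V$, and its other letters form a face of $\mathcal X$. Then $G$ has sensitivity $\Omega(n)$, with constants depending only on $\mathcal X$ and $b$.*

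*Proof.* (a) By the homotopy extension property (Hatcher 2002), the inclusion of $|\Lambda|$ extends to a continuous $F:\Delta\to|\mathcal X|$. By relative simplicial approximation (Zeeman 1964), we may take $F$ to be simplicial on a finite subdivision of $\Delta$ and still the identity on $|\Lambda|$. Such an $F$ is Lipschitz. Put $G(x)=\operatorname{sort}_{|x|}F(\mu(x))$ and apply the inequalities above.

(b) For some $\eta>0$, the $\eta$-neighborhood of $|\mathcal X|$ in $\Delta$ retracts onto $|\mathcal X|$ (Hatcher 2002). Let $n>b$, and let $\sigma$ be the sensitivity of $G$.

The open balls of radius $k/n$ around the points $\mu(x)$, for nondecreasing $x\in V^n$, cover $\Delta$. Take a subordinate partition of unity $(\lambda_x)$ and define the continuous map
$$F(\nu)=\sum_x\lambda_x(\nu)\,\mu(G(x)).$$
If $\lambda_x(\nu)>0$, then $\delta(x,\operatorname{sort}_n\nu)\le2k^2$. So $F(\nu)$ is within $4k^2\sigma/n$ of $\mu(G(\operatorname{sort}_n\nu))$. That point is within $2b/n$ of $|\mathcal X|$. If $\nu\in|\Lambda|$, it is also within $k/n$ of $\nu$.

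Suppose $4k^2\sigma+2b+k<\eta n$. Then $F$ maps $\Delta$ into the neighborhood, and line segments inside the neighborhood give a homotopy from $F$ on $|\Lambda|$ to the inclusion. Since $\Delta$ is contractible, composing with the retraction shows that $\Lambda$ is contractible, a contradiction. Hence $\sigma\ge(\eta n-2b-k)/(4k^2)$. ∎

### The Reductions

**Theorem 2.** *From $(\mathcal X,\Lambda)$ one can compute $\varphi$ and $\psi$ such that a stable explainer exists if $\Lambda$ is contractible, and every explainer has sensitivity $\Omega(n)$ otherwise. This holds*

1. *for AXps, with scope $\psi=\mathsf G\theta$ for a propositional formula $\theta$;*
2. *for CXps, with scope $\psi=\top$.*

*In both cases, the existence of a stable explainer is undecidable.*

*Proof for AXps.* Use propositions $p_v$ and $o_v$ for $v\in V$. For $x\in V^n$, let $Y(x)=\{x\}$ if $x\in\mathcal L_0$. Otherwise, let $Y(x)$ consist of all words of $V^n$ whose letters form a face of $\mathcal X$.

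Let $\neg\varphi$ state two conditions. First, exactly one $p_v$ holds at each instant, so that the trace spells a word $x$. Second, for some $y\in Y(x)$, the proposition $o_{y_i}$ holds at every instant $i$. If $\chi$ expresses $x\in\mathcal L_0$, the second condition is
$$\Big(\chi\to\mathsf G\bigwedge_v(p_v\to o_v)\Big)\wedge\bigvee_{\tau\in\mathcal X}\mathsf G\bigvee_{v\in\tau}o_v.$$
The formula $\chi$ exists because $\mathcal L_0$ is defined by forbidding certain subsequences of length at most two.

Let $\theta$ state that exactly one $p_v$ and all $o_v$ hold. The scope contains one trace for each $x$, and this trace violates $\varphi$. A weak AXp must contain every $p$-feature, since flipping one of them satisfies $\varphi$. Setting the unlocked $o$-features to false shows that it must also contain all features $(o_{y_i})_i$ for some $y\in Y(x)$. These features suffice, and different words $y$ give incomparable sets.

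Explainers therefore correspond to maps $x\mapsto G(x)\in Y(x)$, with the same sensitivity. Lemma 4, with $b=0$, gives the result. ∎

For CXps, every trace must be handled, and a repair must remain nearly the same when it is made minimal. The construction below uses marker letters to ensure this.

*Proof for CXps.* [Construction.] Let $Q$ be a set of $10k$ fresh *labels*. The alphabet $B$ contains $V$, $Q$, *pins* $\#_{j,q}$ for $1\le j<k$, and *masks* $\square_{i,q}$ for $1\le i\le4$, where $q\in Q$. We call $\#_{j,q}$ a $j$-*pin* with label $q$.

Let $\mathcal L_q$ consist of the words with the following properties:

- every mask that occurs has label $q$ and occurs only once;
- deleting the masks leaves a word of $1^*\,\#_{1,q}\,2^*\cdots\#_{k-1,q}\,k^*$;
- the vertices that occur form a face of $\mathcal X$.

Equivalently, all pins with label $q$ occur, and certain *forbidden patterns* do not. These patterns are subsequences of length at most two, as for $\mathcal L_0$. Put
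$$\mathcal L=\bigcup_{q\in Q}q\,(\mathcal L_0\cup\mathcal L_q).$$
We call the first letter of a word its *head* and the rest its *body*.

We encode letters as syndromes, as in Hamming codes. Pad $B$ with unused letters and identify it with a group $(\mathbb Z/2)^m$. Take one proposition for each element of $B$, and let a state encode the sum of the elements whose propositions hold. Any letter can then be turned into any other by flipping exactly one proposition. Let $\varphi$ state that the encoded word lies in $\mathcal L$. This is expressible with Boolean connectives, $\mathsf X$ and $\mathsf F$.

[$\Lambda$ is not contractible.] Take any CXp-explainer. For $x\in V^n$, encode the word $1x$ letter by letter, using a fixed state for each letter. Its head is not a label, so the trace violates $\varphi$. Flip the selected CXp, and let $G(x)$ be the body of the result.

The word $G(x)$ has at most $k+3$ letters outside $V$, and its vertices form a face. If $x\in\mathcal L_0$, the flips at the head already give a model, so minimality forces $G(x)=x$. The sensitivity of $G$ exceeds that of the explainer by at most one. Lemma 4(b) gives the bound $\Omega(n)$.

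[$\Lambda$ is contractible.] Take $G$ from Lemma 4(a). A *mixture* of two words of equal length takes each of its letters from one of them, at the same position.

*Claim. Let $x\notin\mathcal L$ have body $u$ with $|u|\geq k$. There is $y\in\mathcal L$ of the same length such that every mixture of $x$ and $y$ in $\mathcal L$ has its body within distance $2k^2+12$ of $G(u)$.*

If $u\in\mathcal L_0$, then $G(u)=u$, and $y=qu$ works for any label $q$. Assume $u\notin\mathcal L_0$, and let $x_0$ be the head of $x$.

Choose a set $I$ of at most four body positions that contains an occurrence in $u$ of a pattern forbidden in $\mathcal L_0$. If $x_0\in Q$ and $u$ has a pattern forbidden in $\mathcal L_{x_0}$, let $I$ contain such an occurrence too. Build $y$ as follows.

1. Insert a $j$-pin into $G(u)$ in its proper place for each $j<k$, and delete the last $k-1$ vertex letters. Let $t_j$ be the position of the $j$-pin. Both words are nondecreasing for the order $1<\#_1<2<\dots<k$, and each of the $2k-2$ thresholds moves by less than $k$. So their distance is at most $2k^2$.
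2. For each $j$, consider the five $j$-pins of $u$ nearest to $t_j$ on each side, or all of them if there are fewer. Choose a label $q$ different from all their labels and from $x_0$. This is possible because $|Q|>10(k-1)+1$. Give the inserted pins the label $q$, and use $q$ as the head.
3. Overwrite the positions of $I$ that hold no pin with distinct masks of label $q$.

Then $y\in q\mathcal L_q$, and every position of $I$ carries a letter with label $q$ in $y$.

Let $y'\in\mathcal L$ be a mixture of $x$ and $y$, with body $u'$. If $u'$ has no letter with label $q$, it agrees with $u$ on $I$. This excludes $u'\in\mathcal L_0$. It also excludes $u'\in\mathcal L_{x_0}$ when $x_0\in Q$. Indeed, $u\notin\mathcal L_{x_0}$, so either $u$ has a pattern forbidden in $\mathcal L_{x_0}$ on $I$, or it lacks a pin with label $x_0$, which $y$ lacks too. Hence $y'\in q\mathcal L_q$.

Next we show that no pin moves. Suppose that $\#_{j,q}$ occurs in $u'$ at a position $t>t_j$. This letter comes from $u$. Consider a position strictly between $t_j$ and $t$ and outside $I$. There $y$ has a letter that cannot precede $\#_{j,q}$ in $\mathcal L_q$, so $u'$ agrees with $u$. As $u'$ has only one $j$-pin, $u$ has no $j$-pin at that position.

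Thus $u$ has at most four $j$-pins strictly between $t_j$ and $t$. The pin at $t$ is among the five nearest, contradicting the choice of $q$. The case $t<t_j$ is symmetric.

So $y$ and $y'$ have the same pins in the same places. They differ only where one of them has a mask, hence in at most eight positions. Adding the $2k^2+4$ changes made in building $y$ proves the claim.

Now let a violating trace encode $x$, and take $y$ from the claim. At each instant where $x$ and $y$ differ, take the single flip that turns one letter into the other. The subsets of these flips produce exactly the mixtures of $x$ and $y$. Select a minimal subset that produces a model. It is a CXp, and its letter at each instant is determined by the letters of $x$ and of the resulting mixture there.

By the claim, the body of this mixture is within a constant distance of $G(u)$. Since $G$ has bounded sensitivity, so does the explainer. The finitely many shorter traces can be explained arbitrarily. ∎

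**Corollary 2.** *Some formulas have a stable CXp-explainer with scope $\top$ but no stable finite-state one. Among formulas that have a stable CXp-explainer, the least bound on its sensitivity is not bounded by any computable function of the formula.*

*Proof.* If the first statement failed, Corollary 1 would decide the problem of Theorem 2.

Suppose that a computable bound existed. For the formulas of Theorem 2, $\Lambda$ would be non-contractible exactly when that bound cannot be met at some length. Each length can be checked by a finite search. So non-contractibility would be recursively enumerable, and contractibility would be decidable. ∎

## Conclusion

Whether an $\mathsf{LTL}_f$ specification has a stable finite-state explainer is decidable, for AXps and for CXps. When one exists it can be synthesized, and it runs in time linear in the trace. For unrestricted explainers the question is undecidable for CXps, and for AXps under an invariant scope.

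Two questions remain open. We do not know whether the unrestricted problem for AXps is decidable when the scope is $\top$. Our decision procedure also has a large elementary running time, and we have not determined the exact complexity of the finite-state problem.
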